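# CERTIFYING REGRET WITHOUT TRUSTING OFFLINE DATA: A STAIRCASE OF MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regret certificate built on a supplied bound for offline bias can fail when that bound is false. We ask how small a certificate can be if it must remain valid regardless. Consider a Bernoulli contextual bandit with $M$ equiprobable cells, $K$ actions, $T\ge MK$ target rounds and $N$ balanced source observations. Call a certificate honest if it bounds realized regret with probability 0.95 on every instance. For $N\ge MT\log 2K$, the smallest size it can guarantee with probability 0.95 when the relative bias is at most $\beta$ is, up to universal constants,
$$\min\Big\{\sqrt{MKT},\ \sqrt{KT}+\min_{L=2,4,\dots}K^{1/L}\big(T\beta+\sqrt{LMT}\,M^{-1/(2L)}\big)\Big\}.$$
Smaller $N$ adds a sampling term, on which our bounds differ by a factor $\sqrt{\log 2K}$. For two actions, exact contrasts and abundant source data, the rate is $M^{1/4}\sqrt T$, against $\sqrt{MT}$ online. When $K$ grows as $M^\kappa$ with $0<\kappa<1/2$, the rate has infinitely many phase transitions in $\beta$. Correct action rankings alone do not give the $M^{1/4}\sqrt T$ rate.

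## 1 INTRODUCTION

Offline rewards can guide a new decision problem when they preserve the differences between actions. Anonymous (2027) shows that a valid bound $\beta$ on the change in these differences gives minimax regret $T\min\{\sqrt{MK/T},\beta+\sqrt{MK/N}\}$ up to logarithms, together with an observable certificate for the executed trajectory. When no valid bound is available, that paper first estimates an envelope for the bias. It proves that a uniformly valid envelope cannot fall below order $T^{-1/2}$.

This barrier concerns the bias, whereas the quantity to be reported is regret. Regret is an average over cells, so a small error in one cell matters little and evidence can be pooled. We determine how far the certificate can be improved, over all learners and all ways of computing it.

Related guarantees address other targets. Policy certificates bound suboptimality episode by episode (Dann et al., 2019). Cheung & Lyu (2024) limit what a learner without a bias bound can gain in a single cell. An optimal value can be easier to estimate or bound than a policy is to learn, both in linear models (Kong et al., 2020) and in stopping problems (arXiv:2612.47818).

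The closest statistical work is on honest confidence balls, where a fourth root of the dimension is classical (Li, 1989; Baraud, 2004), and on tolerant testing (Ingster, 2001; Canonne et al., 2022; Kania et al., 2025). Those tests measure the null and the alternative in the same norm and receive a fixed sample. Here the null bounds the largest bias, while the alternative averages the best missed action over cells. The learner also chooses its observations and pays regret for them. Table 1 shows the two-action case of our three contributions.

**Table 1:** Honest certificates for $K=2$, $N\ge MT\log4$ and $T\ge M\log 2M$.

| Quantity certified | Must be small when | Size |
|---|---|---|
| $T\times$ bias diameter | contrasts are exact | $\Omega(\sqrt{MT})$ |
| Regret | rankings are correct | $\Omega(\sqrt{MT}/\log^{3/2}2M)$ |
| Regret | contrasts are exact | $\Theta(M^{1/4}\sqrt T)$ |

**A lower bound for every honest certificate.** Rare good actions can hide among many slightly biased ones, even under adaptive sampling. This amplifies $\beta$ by a factor $K^{1/L}$, where $L$ is the order of the first moment that cannot be matched (Section 4).

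**A procedure that attains it.** A random-walk screen and one polynomial statistic match the lower bound up to constants, apart from a factor $\sqrt{\log 2K}$ on the source sampling term (Section 3).

**A separation between contrasts and rankings.** Knowing the best action suffices for zero regret, but certifying that regret can remain almost as costly as learning (Section 5).

## 2 The Honest-Certificate Model

We use the model of Anonymous (2027). Contexts $X_t$ are independent and uniform on $M$ cells. There are $K\ge2$ actions and $T\ge MK$ rounds, and action $a$ in cell $x$ pays a Bernoulli reward with mean $\mu_{x,a}$. Beforehand, the learner receives $s=N/(MK)$ independent Bernoulli$(\nu_{x,a})$ observations of each pair. Realized regret is
$$R_T=\sum_{t\le T}\big(\max_a\mu_{X_t,a}-\mu_{X_t,A_t}\big).$$
Let $\mathcal P_\beta$ contain the instances with $\max_a(\nu_{x,a}-\mu_{x,a})-\min_a(\nu_{x,a}-\mu_{x,a})\le\beta$ in every cell.

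A *procedure* is a possibly randomized learner together with a statistic $U$ of its transcript. It is *honest* if
$$\Pr\{R_T\le U\}\ge0.95\quad\text{for all }\nu,\mu\in[0,1]^{M\times K}.$$
For a class $\mathcal P$, let $\mathfrak C(\mathcal P)$ be the infimum of $u$ such that some honest procedure has $\Pr\{U\le u\}\ge0.95$ throughout $\mathcal P$. Write $\mathfrak C(\beta)=\mathfrak C(\mathcal P_\beta)$. The procedure may be designed for $\beta$, but its validity may not depend on $\beta$ being correct.

Put $n=T/M$, $\sigma=\sqrt{M/T}$ and $\tau=\sqrt{MK/N}$, with $\tau=\infty$ if $N=0$. Define
$$F(\beta)=\min_{L=2,4,\dots}K^{1/L}\big(\beta+\sigma\sqrt L\,M^{-1/(2L)}\big),\qquad \Gamma=\sqrt{K/T}+F(\beta).\tag{1}$$
The symbols $c,C$, with or without subscripts, denote positive universal constants.

## 3 Certifying from Historical Contrasts

Let $\gamma=\Gamma+\tau\sqrt{\log2K}$. If $\gamma\ge c_0\sqrt{MK/T}$, run MOSS (Audibert & Bubeck, 2009) with the doubling trick in each cell. Its expected regret over $t$ visits is $O(\sqrt{Kt})$, so $U=C\sqrt{MKT}$ is honest by Markov's inequality.

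Otherwise, take the even degree $L$ from Lemma 3(ii) and set
$$\epsilon=C_2\gamma,\quad G=C_3\epsilon\sqrt{1+M/K},\quad m=\max\{L,\min(\lfloor n/2\rfloor,\lfloor s/2\rfloor)\},\quad r=2\sqrt{L/m}.$$

**Duels.** Split the source into two halves, each with $\lfloor s/2\rfloor$ observations per pair. The first half gives empirical means $\hat\nu$, their greedy policy $\pi$, and gaps $\hat g_{x,a}=\hat\nu_{x,\pi(x)}-\hat\nu_{x,a}\ge0$. Write
$$\theta_{x,a}=\mu_{x,a}-\mu_{x,\pi(x)},\qquad g_{x,a}=\nu_{x,\pi(x)}-\nu_{x,a}.$$
A *duel* of $a$ takes one round. On a fair coin, it plays $a$ and records $2Y-1$, or plays $\pi(x)$ and records $1-2Y$, where $Y$ is the reward. The recorded sign has mean $\theta_{x,a}$. Outside duels the learner plays $\pi$.

**A screen for large discrepancies.** This step uses the first $\lfloor T/2\rfloor$ rounds and is skipped if $G>1/2$. Each pair $(x,a)$ receives an independent Poisson number of tickets with mean $1/(M\epsilon)$. Each cell serves its tickets one after another. A ticket starts a walk at zero, and each duel of its action adds the recorded sign plus $\hat g_{x,a}/2-G$. The ticket is retired when its walk becomes negative. Raise an alarm if any ticket is unretired at the end of the step. Early stopping of this kind is familiar from searches among coins (Chandrasekaran & Karp, 2014; Lee & Valiant, 2021).

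**A moment test for small discrepancies.** In each cell, draw a uniform action $a$ and keep it with probability $\epsilon/(\epsilon+\hat g_{x,a})$. If it is kept, duel it on the cell's first $m$ visits in the remaining rounds. Let $I$ be the set of cells that complete $m$ duels.

For $x\in I$, also simulate $m$ duels on the second source half. For each $i\le m$, use a fair coin to select either the $i$th target sign or the negative of the $i$th source sign. This gives $m$ independent signs with mean
$$h_x=(\theta_{x,a}+g_{x,a})/2.$$
On $\mathcal P_\beta$ we have $|h_x|\le\beta/2$. Let $e_L$ be the $L$th elementary symmetric polynomial of these signs, and put $Z_x=L!\,m^{-L}e_L$. Raise an alarm if
$$\sum_{x\in I}Z_x>C_1^L\big(M\beta^L+\sqrt M\,r^L\big).\tag{2}$$

**The certificate.** Let $\Sigma$ be the sum of all target duel signs. Report
$$U=T\ \text{ after any alarm},\qquad U=C_5T\epsilon-\Sigma/2\ \text{ otherwise}.\tag{3}$$

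## 4 When Offline Information Improves Certification

**Theorem 1 (Minimax size of an honest certificate).** *For all $M\ge1$, $K\ge2$, $T\ge MK$, $\beta\ge0$ and balanced source sizes $N$,*
$$cT\min\big\{\sqrt{MK/T},\ \Gamma+\tau\big\}\le\mathfrak C(\beta)\le CT\min\big\{\sqrt{MK/T},\ \Gamma+\tau\sqrt{\log2K}\big\}.$$
*The two sides agree up to universal constants when $N\ge MT\log2K$.*

Sections B and C prove the two bounds. Relative to the regret rate under a trusted bound, honesty replaces $\beta$ by $\Gamma$. The term $\sqrt{K/T}$ pays for checking every action somewhere. The term $F(\beta)$ pays for ruling out one good action per cell. Such an action, with advantage $\epsilon$, adds about $\epsilon^L/K$ to the $L$th moment of the discrepancies. This must exceed both the permitted bias $\beta^L$ and the noise $(\sigma\sqrt L)^L/\sqrt M$.

**Corollary 1 (Order improvement without trust).** *For fixed $K$,*
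$$\mathfrak C(\beta)\asymp T\min\big\{\sqrt{M/T},\ \beta+\sqrt{M/N}+M^{1/4}/\sqrt T\big\}.$$
*Hence, along any sequence of problems with this $K$,*
$$\boxed{\mathfrak C(\beta)=o(\sqrt{MT})\iff N/T\to\infty,\quad\beta\sqrt{T/M}\to0\quad\text{and}\quad M\to\infty.}$$

*Proof.* The bracket in (1) increases with $L$, and $1\le K^{1/L}\le\sqrt K$. □

The first two conditions are those under which a trusted bound improves regret. Honesty adds exactly the third. For fixed $M$ and $K$, the barrier of Anonymous (2027) therefore extends from bias envelopes to all regret certificates. With many cells it can be passed.

**Corollary 2 (The staircase).** *Let $N\ge MT\log2K$. Then*
$$\mathfrak C(0)\asymp\sqrt{T\big(K+M\log(1+K/\sqrt M)\big)}.$$
*Next fix $\kappa\in(0,1/2)$ and $b>0$. Let $M\ge2$, $K=\lceil M^\kappa\rceil$ and $\beta=\sigma M^{-b}$. With constants depending on $\kappa$ and $b$,*
$$\mathfrak C(\beta)\asymp\sqrt{MT}\,M^{\psi(b)},\qquad\psi(b)=\min_{L=2,4,\dots}\Big\{\frac\kappa L-\min\Big(b,\frac1{2L}\Big)\Big\}.$$
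*For every even $L$, the function $\psi$ has a plateau at height $-(1/2-\kappa)/L$. The plateau is $[1/4,\infty)$ for $L=2$ and $[\frac1{2L},\frac1{2L}+\frac{2\kappa}{L(L-2)}]$ for $L\ge4$. Between plateaus, $\psi$ has slope $-1$.*

*Proof.* The first claim follows from Lemma 3(i). In the second, $c\sqrt{K/T}\le F(0)\le F(\beta)\le3\sqrt{MK/T}$, so $\mathfrak C(\beta)\asymp TF(\beta)$. Substituting into (1) gives $\psi$. Its $L$th branch is flat for $b\ge1/(2L)$ and equals $\kappa/L-b$ otherwise. The flat parts increase with $L$ and the sloping parts decrease with $L$. Intersecting consecutive branches gives the stated intervals. □

As the permitted bias grows, the optimal degree thus moves from two to four, then to six, and so on. On each plateau, additional bias costs nothing in order.

## 5 Why Contrast Information Is Needed

Let $\mathcal P_{\rm best}$ contain the instances with $\nu_x=(1,0,\dots,0)$ in which action 1 is uniquely target-optimal in every cell. One source observation per pair then gives zero regret. For $K=2$, the source ranks the actions correctly.

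**Theorem 2 (A correct best action is hard to certify).** *If $T\ge M\max\{K,\log(MK)\}$, then for every $N$,*
$$\mathfrak C(\mathcal P_{\rm best})\ge c\Big(\sqrt{KT}+\sqrt{MT}\,\frac{\log^2K}{\log^{3/2}(MK)}\Big).$$

The proof is in Section C.4. For two actions, a correct ranking saves at most a polylogarithmic factor over online learning, whereas exact contrasts save $M^{1/4}$. This parallels the finding that testing positivity is nearly as hard as estimation (Juditsky & Nemirovski, 2002).

Certifying the bias first also forfeits the gain. The next statement applies the argument of Anonymous (2027, Proposition 2) to the least-sampled pair.

**Proposition 1.** *Suppose $\hat\beta$ bounds the largest cellwise bias diameter with probability 0.95 on every instance. When all source and target means equal $1/2$, we have $\Pr\{\hat\beta\ge\frac14\sqrt{MK/T}\}\ge1/2$.*

*Proof.* Some pair has at most $T/(MK)$ expected pulls. Raise its target mean by $\frac14\sqrt{MK/T}$. The two transcript laws have divergence at most $1/4$, hence total variation below $0.36$. Apply coverage at the modified instance. □

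## 6 Discussion and Conclusion

With many cells, accurate offline contrasts allow regret to be certified below the online order even though the bias cannot be certified at that scale. Our results assume uniform contexts, balanced source data and a fixed confidence level. The procedure takes a claimed $\beta$ as input. If the claim is false, the certificate stays valid, but neither it nor the regret need be small. We have not closed the factor $\sqrt{\log2K}$ on the source term, and we do not claim that Theorem 2 is tight.

## A Polynomials and the Rate Function

Both bounds use the following standard property of Krawtchouk polynomials.

**Lemma 1.** *For $t$ signs with sum $S$ and $1\le j\le t$, we have $j!\,e_j=\prod_{i\le j}(S-\lambda_i)$. The $\lambda_i$ are real, depend only on $j$ and $t$, and satisfy $|\lambda_i|\le2\sqrt{jt}$.*

*Proof.* The generating function $E(z)=\sum_je_jz^j$ satisfies $(1-z^2)E'=(S-tz)E$. Thus $p_j=j!\,e_j$ obeys $p_{j+1}=Sp_j-j(t-j+1)p_{j-1}$. So $p_j$ is the characteristic polynomial of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(t-i+1)}$, $i<j$. Its norm is at most $2\sqrt{jt}$. □

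**Lemma 2.** *Let $L\le m$ be even, $r=2\sqrt{L/m}$ and $|I|\le M$. Independently for $x\in I$, form $Z_x=L!\,m^{-L}e_L$ from $m$ independent signs with mean $h_x$. Each of the following holds with probability at least 0.99:*
$$\sum Z_x\le C_1^L\big(M\max_xh_x^L+\sqrt M\,r^L\big),\qquad\sum Z_x\ge C_1^{-L}\sum h_x^L-C_1^L\sqrt M\,r^L.$$

*Proof.* We have $\mathbb EZ_x=h_x^L\prod_{i<L}(1-i/m)\in[e^{-L}h_x^L,h_x^L]$. Let $\bar Y_x$ be the average sign. Lemma 1 gives $Z_x=\prod_i(\bar Y_x-r_i)$ with $|r_i|\le r$. Hoeffding's inequality gives $\|\bar Y_x-h_x\|_{2L}\le Cr$, so
$$\|Z_x\|_2\le(|h_x|+Cr)^L.$$
Chebyshev's inequality proves the first claim. It also shows, with failure probability at most $1/225$, that the cells with $|h_x|\le8r$ contribute at least $e^{-L}\sum h_x^L-15\sqrt M(Cr)^L$, where the sum is over those cells.

For a cell with $|h_x|>8r$, the event $B_x=\{|\bar Y_x-h_x|\ge|h_x|/4\}$ has probability at most $2e^{-16}$. Outside $B_x$ we have $Z_x\ge(h_x/2)^L$. Since $L$ is even, we always have $Z_x\ge-(2r)^L\ge-(h_x/2)^L$. By Markov's inequality, $\sum h_x^L\mathbf 1_{B_x}\le\frac14\sum h_x^L$ over these cells, except with probability $8e^{-16}$. They then contribute at least $2^{-L-1}\sum h_x^L$. □

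**Lemma 3.** *Put $y=K/\sqrt M$.*

*(i) $F(\beta)\ge F(0)\asymp\sigma\sqrt{\log(1+y)}$.*

*(ii) Some even $L\le4\log(1+K)$ satisfies $K^{1/L}\big(\beta+(\sigma+\tau)\sqrt L\,M^{-1/(2L)}\big)\le C\gamma$.*

*(iii) $\gamma\sqrt{1+M/K}\ge c\big(\sigma\sqrt{\log2M}+\tau\sqrt{\log2MK}\big)$.*

*Proof.* The $L$th term of (1) is $K^{1/L}\beta+\sigma\sqrt{Ly^{2/L}}$.

(i) For $L\ge2$,
$$\log(1+y)\le\tfrac L2\log(1+y^{2/L})\le\tfrac L2y^{2/L}.$$
Conversely, use $L=2$ if $y\le1$. If $y>1$, use $L_0=2\lceil\log(1+y)\rceil$, for which $L_0y^{2/L_0}\le4e\log(1+y)$.

(ii) Clip a minimizer of (1) to $[L_0,L_1]$, where $L_1=2\lceil\log(1+K)\rceil$. Lowering it to $L_1$ costs a factor at most $K^{1/L_1}\le\sqrt e$, because the bracket in (1) increases with $L$. Raising it to $L_0$ occurs only if $y>1$. This does not increase the $\beta$ term, and by (i) it leaves the $\sigma$ term at most $CF(0)$. Finally, $\tau\sqrt L\,y^{1/L}\le\tau\sqrt{eL_1}$ on $[L_0,L_1]$.

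(iii) We have $(1+M/K)\log(1+y)\ge\log(1+\sqrt M)$. This is immediate for $K\ge M$, and for $K<M$ it holds because $\log(1+y)/y$ is decreasing. Also $(1+M/K)\log2K\ge\max\{\log2K,\log2M\}$. Combine these with (i). □

## B Upper Bound

Assume $\gamma<c_0\sqrt{MK/T}$, since Section 3 settles the other case. Then $M>c_0^{-2}$ and $s>c_0^{-2}\log2K$. For small $c_0$ this gives $m\le\lfloor s/2\rfloor$, so the procedure is well defined.

Each cell receives at least $m$ visits during the moment test with probability at least a universal $p_0>0$. If $m\le\lfloor n/2\rfloor$, use the binomial median. Otherwise $n<2L\le8\log(1+n)$, so $m=L$ is bounded by a universal constant, and the visit count dominates a Binomial$(M,1/M)$ variable.

Put $\eta_x=2\max_a|\hat\nu_{x,a}-\nu_{x,a}|$, so that $|\hat g_{x,a}-g_{x,a}|\le\eta_x$. Hoeffding's inequality gives $\mathbb E\eta_x\le C\tau\sqrt{\log2K}$. Also $r\le4\sqrt L(\sigma+\tau)$. By Lemma 3(ii), we can choose $C_2\ge1$ so that $\mathbb E\eta_x\le\epsilon$ and
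$$C_1^{-L}\frac MK\Big(\frac\epsilon4\Big)^L\ge2C_1^L\big(M\beta^L+\sqrt M\,r^L\big).\tag{4}$$
Note that $\epsilon\ge\max\{\beta,\sqrt{K/T}\}$. We always apply Lemma 2 conditionally on the first source half, the contexts and the selected actions.

### B.1 Size on $\mathcal P_\beta$

By Hoeffding's inequality and Lemma 3(iii), the event $\mathcal E=\{\beta+\max_x\eta_x\le G/2\}$ has probability at least 0.99 when $C_3$ is large. On $\mathcal E$, every pair has $|\theta+\hat g|\le G/2$. Every ticket therefore has drift at most $-(\hat g+G)/2$. Its increments lie in $[-3/2,3/2]$.

**False alarms.** Work on $\mathcal E$, fix a cell and put $w=\lceil n/6\rceil$. The cell receives fewer than $w$ screening visits with probability at most $e^{-n/24}$. Its ticket count $W$ is Poisson with mean $K/(M\epsilon)\le n\epsilon$. Hence $\Pr\{W>wG/6\}\le2^{-wG/6}$ when $C_3\ge200$.

Suppose neither event occurs and the cell does not finish. Its first $w$ visits are then duels, and their increments sum to at least $-3W/2\ge-wG/4$. Their conditional means sum to at most $-wG/2$. By Azuma–Hoeffding, this has probability at most $e^{-wG^2/32}$.

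The screen thus raises an alarm with probability at most $3Me^{-cnG^2}$. By Lemma 3(iii), this is at most 0.01 for large $C_3$. By Lemma 2, test (2) raises an alarm with probability at most 0.01.

**Cost of duels.** Let $D$ be the sum of $\max(-\theta,0)$ over all target duels. On $\mathcal E$, Wald's identity bounds a ticket's expected duration by $3/(\hat g+G)$, and each of its duels adds at most $\hat g+G/2$ to $D$. Screening therefore contributes at most $3K/\epsilon\le3T\epsilon$ to $\mathbb E[D\mathbf 1_{\mathcal E}]$.

In the moment test, $-\theta\le\hat g+\beta+\eta_x$, and an action is kept with probability $\epsilon/(\epsilon+\hat g)$. This contributes at most $3T\epsilon$. So $D\mathbf 1_{\mathcal E}\le600T\epsilon$ with probability at least 0.99.

The centered duel signs form a martingale with variance at most $T$. Hence $-\Sigma\le D+10\sqrt T$ with probability at least 0.99. Since $\sqrt T\le T\epsilon$, a union bound over the five failure events gives $\Pr\{U\le CT\epsilon\}\ge0.95$.

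### B.2 Honesty

Now let $\nu$ and $\mu$ be arbitrary. Let $a_x^*$ be a target-optimal action, and put
$$\Delta_x=\theta_{x,a_x^*}\ge0,\qquad z_x=\Delta_x+\hat g_{x,a_x^*}.$$
The first source half determines a partition of the cells:

- $\mathcal S$ contains those with $\Delta_x\le\max(\epsilon,2\eta_x)$.
- $\mathcal B$ contains the remaining cells with $z_x\ge4G$.
- $\mathcal D$ contains the rest.

By Markov's inequality, $\sum_{\mathcal S}\Delta_x\le201M\epsilon$ with probability at least 0.99. For the other two sets, condition on the first source half.

**The set $\mathcal B$.** If $G>1/2$, this set is empty. Otherwise a ticket for $(x,a_x^*)$ has drift $d\ge z_x/4\ge\Delta_x/4$. Let $S_i$ be its walk, continued forever. The running maximum grows only at record times, and by at most $3/2$ each time. Time reversal therefore gives
$$td\le\mathbb E\max_{0\le i\le t}S_i\le\tfrac32\sum_{i=1}^t\Pr\{S_1,\dots,S_i\ge0\}.$$
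Letting $t\to\infty$ shows that the walk never becomes negative with probability at least $\Delta_x/6$.

Generate all ticket walks in advance. The number that never become negative is Poisson with mean at least $\sum_{\mathcal B}\Delta_x/(6M\epsilon)$, and any one of them forces an alarm. So if $\sum_{\mathcal B}\Delta_x\ge30M\epsilon$, an alarm has probability at least $1-e^{-5}>0.99$.

**The set $\mathcal D$.** If $K\ge M$, then $\sum_{\mathcal D}\Delta_x\le4MG\le6C_3M\epsilon$. Suppose $K<M$. Let $J_x$ indicate that $a_x^*$ is drawn and kept and completes its $m$ duels. For $x\in\mathcal D$, we have $z_x\ge\epsilon+\hat g_{x,a_x^*}$, so $\mathbb EJ_x\ge p_0\epsilon/(Kz_x)$.

Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), so the $J_x$ have nonpositive covariances. Thus $V=\sum_{\mathcal D}J_xz_x^2$ satisfies
$$\mathbb EV\ge\frac{p_0\epsilon}K\sum_{\mathcal D}\Delta_x,\qquad\operatorname{Var}V\le16G^2\,\mathbb EV\le32C_3^2\frac{M\epsilon^2}K\,\mathbb EV.$$
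If $\sum_{\mathcal D}\Delta_x\ge C_4M\epsilon$ for a large enough $C_4\ge6C_3$, Chebyshev's inequality gives $V>M\epsilon^2/K$ with probability at least 0.99. When $J_x=1$, we have $h_x\ge(z_x-\eta_x)/2\ge z_x/4$. Hence
$$\sum_{x\in I}h_x^L\ge4^{-L}\epsilon^{L-2}V>\frac MK\Big(\frac\epsilon4\Big)^L.$$
By Lemma 2 and (4), test (2) then raises an alarm with conditional probability at least 0.99.

**Conclusion.** Except with probability 0.04, either an alarm occurs or $\bar\Delta=M^{-1}\sum_x\Delta_x\le(231+C_4)\epsilon$. A duel has expected excess regret $-\theta/2$ over $\pi$, and its sign has mean $\theta$. So $R_T-T\bar\Delta+\Sigma/2$ is a martingale sum with increments bounded by 3. It is at most $30\sqrt T\le30T\epsilon$ with probability at least 0.99. Taking $C_5=261+C_4$ makes (3) honest. □

## C Lower Bounds

### C.1 The regret and search terms

Anonymous (2027, Appendix B.2) constructs two priors on $\mathcal P_\beta$. Under each, all gaps equal $0$ or $\epsilon$ and every learner has Bayes regret at least $\epsilon T/4$. The two values of $\epsilon$ are
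$$\tfrac18\sqrt{MK/(N+T+M)}\quad\text{and}\quad\tfrac18\min\big\{\beta,\sqrt{MK/(T+M)}\big\}.$$
Since $R_T\le\epsilon T$, we get $\Pr\{R_T\ge\epsilon T/8\}\ge1/7$. Honesty gives $\Pr\{U\ge\epsilon T/8\}>0.05$, so
$$\mathfrak C(\beta)\ge cT\min\big\{\sqrt{MK/T},\ \beta+\tau\big\}.\tag{5}$$

All remaining instances have a fixed source and target means
$$\mu_{x,1}=\tfrac12(1+\epsilon/2),\qquad\mu_{x,a}=\tfrac12(1+\vartheta_{x,a})\quad(a\ge2).\tag{6}$$
For $\mathcal P_\beta$, take $\nu$ to be (6) at $\vartheta=0$. The instance then lies in the class whenever all $|\vartheta_{x,a}|\le\beta$. For $\mathcal P_{\rm best}$, use its prescribed source. The instance lies in that class whenever all $\vartheta_{x,a}\le0$.

Take $\vartheta=0$ and $\epsilon=\frac12\sqrt{(K-1)/T}$. Suppose an honest procedure has $\Pr\{U<\epsilon T/8\}\ge0.95$. Then, with probability at least 0.9, both $U<\epsilon T/8$ and action 1 is played more than $T/2$ times.

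Some action $a\ge2$ has at most $T/(K-1)$ expected pulls. Setting $\vartheta_{x,a}=\epsilon$ in every cell changes the transcript law by divergence at most $1/4$. The same event then has probability above $1/2$, and on it $R_T>\epsilon T/8>U$. This contradicts honesty. For both classes,
$$\mathfrak C\ge\tfrac1{16}\sqrt{(K-1)T}.\tag{7}$$
If $M$ is below a universal constant $M_0$, (7) already proves the lower bounds of Theorems 1 and 2. Assume from now on that $M\ge M_0$.

### C.2 Two priors under adaptive sampling

We use moment-matched priors, following Lepski et al. (1999), Cai & Low (2011) and Wu & Yang (2019). Draw the $\vartheta_{x,a}$ independently from $Q_0$ or $Q_1$. Both laws are finitely supported in $[-1/2,1/2]$ and put mass at least 0.9 at zero. Let $P_0$ and $P_1$ be the resulting laws of the transcript, including the learner's randomness. Put $q=1/(100K)$.

**Lemma 4.** *Suppose that $Q_0$ generates only instances in $\mathcal P$, and that $Q_1$ puts mass $q$ at $\epsilon$ and the rest at or below $\epsilon/2$. If $n\epsilon^2<(\log K)/50$ and $\mathrm{KL}(P_0,P_1)\le1/50$, then $\mathfrak C(\mathcal P)\ge\epsilon T/8000$.*

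*Proof.* We show that $R_T\ge\epsilon T/8000$ with probability at least 0.24 under $Q_1$. Honesty and Pinsker's inequality then give $P_0\{U\ge\epsilon T/8000\}\ge0.09$, which suffices.

Average $\Pr\{A_t=a\mid X_t=x,\vartheta_{x,a}=v\}$ over $t$, $x$ and $a\ge2$. Call the result $r_1$ for $v=\epsilon$ and $r_0$ for $v=0$. A cell has at most $n$ expected earlier visits, and $\mathrm{kl}(\frac{1+\epsilon}2,\frac12)\le\epsilon^2$. The chain rule, data processing and convexity give $\mathrm{kl}(r_1,r_0)\le n\epsilon^2$.

If $r_0>1/K$, actions with $\vartheta=0$ take an expected fraction at least $0.9(K-1)r_0\ge0.45$ of the rounds. With probability at least 0.35 they take a tenth of the rounds. Each such round costs at least $\epsilon/4$.

If $r_0\le1/K$, then $r_1\le0.6$, because $\mathrm{kl}(0.6,1/K)\ge(\log K)/50$. Call an action good if $\vartheta=\epsilon$, and put $\bar q=q(K-1)\in[1/200,1/100]$. Good actions have $\bar qr_1T$ expected pulls. With probability at least $1/4$, they have at most $0.8\bar qT$ pulls.

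The fraction of rounds whose cell contains a good action has mean at least $0.99\bar q$ and variance at most $1/(2M)$. For large $M_0$, it exceeds $0.9\bar q$ with probability at least 0.99. On both events, at least $0.1\bar qT$ rounds cost at least $\epsilon/4$ each. □

The next bound has no factor $K$, however the learner divides a cell's visits among its actions.

**Lemma 5.** *Let $Q_0$ be supported in $[-\rho,\rho]$ with $\rho\le1/2$, and put $\delta_j=\int v^j\,d(Q_1-Q_0)$. Then*
$$\sqrt{\mathrm{KL}(P_0,P_1)}\le\sqrt{2M}\sum_{j\ge1}|\delta_j|\Big[C_0\big(1+\sqrt{n/j}+\rho n/j\big)\Big]^j.$$

*Proof.* For a pair with $a\ge2$, code its observed rewards as signs $\xi_k$ and put
$$\Lambda_i=\int\prod_k(1+v\xi_k)\,dQ_i(v)\ge0.9.$$
The action kernels cancel, so $dP_1/dP_0$ is the product of $\Lambda_1/\Lambda_0$ over pairs. Each factor has $P_0$-mean one, since it is the likelihood ratio for changing only that pair's prior. Using $-\log z\le(1-z)+(1-z)^2/z$, we obtain
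$$\mathrm{KL}(P_0,P_1)\le2\sum_{x,a}\mathbb E_0(\Lambda_1-\Lambda_0)^2,\qquad\Lambda_1-\Lambda_0=\sum_{j\ge1}\delta_je_j(x,a).\tag{8}$$

Fix a cell with $n_x$ visits, pull counts $t_a$ and sign sums $S=(S_a)_{a\ge2}$. Lemma 1 and the comparison of the $\ell_{2j}$ and $\ell_2$ norms give
$$\sum_a\big(j!\,e_j(x,a)\big)^2\le\sum_a\big(|S_a|+2\sqrt{jt_a}\big)^{2j}\le\big(|S|_2+2\sqrt{jn_x}\big)^{2j}.$$
Condition on $\vartheta$ and the contexts. Then $S$ is a drift of norm at most $\rho n_x$ plus a Euclidean martingale with $n_x$ increments of norm at most 2. Such a martingale has norm at least $u$ with probability at most $2e^{-u^2/(8n_x)}$ (Pinelis, 1994, Theorem 3.5). So the conditional $L^{2j}$ norm of $|S|_2+2\sqrt{jn_x}$ is at most $C\sqrt{jn_x}+\rho n_x$.

Now use the binomial moment bound $\|n_x\|_k\le n+k$ and $j!\ge(j/e)^j$. They give
$$\Big(\mathbb E_0\sum_ae_j(x,a)^2\Big)^{1/2}\le\Big[C_0\big(1+\sqrt{n/j}+\rho n/j\big)\Big]^j.$$
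Minkowski's inequality in (8) completes the proof. □

We build the priors by extrapolation. Suppose $\epsilon$ lies to the right of an interval, and maps to $u>1$ when the interval is rescaled to $[-1,1]$. Lagrange interpolation at the $d+1$ extrema of the Chebyshev polynomial $\mathsf T_d$ gives a signed measure $\omega=\omega^+-\omega^-$ on the interval with
$$\int p\,d\omega=p(\epsilon)\quad(\deg p\le d),\qquad\|\omega\|=\mathsf T_d(u)\le\min\big\{(2u)^d,e^{d\sqrt{2(u-1)}}\big\}.\tag{9}$$
The identity for the total variation $\|\omega\|$ holds because the weights and the values of $\mathsf T_d$ both alternate in sign.

### C.3 The staircase term

Write $F=F(\beta)$ and $\epsilon=c_1F$, with $c_1$ small. If $\epsilon\le2\beta$, then (5) and (7) already prove the lower bound of Theorem 1. Assume $\epsilon>2\beta$.

**The degree.** Let $L\ge2$ be the least even integer with $K^{1/L}\beta\le F/2$. By the definition of $F$,
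$$F\le2\sqrt{j/n}\,\big(K/\sqrt M\big)^{1/j}\quad\text{for every even }j\ge L.\tag{10}$$
Since $F>2\sqrt e\,\beta$, we have $L\le2\lceil\log K\rceil\le4\log K\le2n$. Taking $j=2\lceil\log K\rceil$ in (10) gives $nF^2\le16e\log K$. For small $c_1$, it follows that
$$n\epsilon^2<\frac{\log K}{50},\qquad\epsilon\le4c_1,\qquad n\beta^2\le4eK^{-2/L}\log K\le2L.\tag{11}$$

**The priors.** If $L=2$, let $\omega$ be the unit mass at zero. If $L\ge4$, apply (9) on $[-\beta,\beta]$ with $d=L-2$. Minimality of $L$ gives $F<2K^{1/(L-2)}\beta$, so
$$\|\omega\|\le(2\epsilon/\beta)^{L-2}\le K.$$
Let $Q_0$ consist of $q\omega^+$ and its reflection about zero. Let $Q_1$ consist of $q\omega^-$, an atom of mass $q$ at $\epsilon$, and their reflections. The two total masses are equal and at most 0.02. Put the remaining mass at zero.

By symmetry and (9), $\delta_j=0$ unless $j$ is even and $j\ge L$. For such $j$,
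$$|\delta_j|\le2q\big(\epsilon^j+\|\omega\|\beta^j\big)\le(2\epsilon)^j/K.$$

**The divergence.** Apply Lemma 5 with $\rho=\beta$, and put $y=K/\sqrt M$. For even $j\ge L$, (10) and (11) give
$$\beta n/j\le2\sqrt{n/j},\qquad\epsilon\sqrt{n/j}\le2c_1y^{1/j},\qquad\epsilon^j=\epsilon^L\epsilon^{j-L}\le(4c_1)^jy.$$
The last inequality uses (10) at $j=L$ and $L\le2n$. Therefore
$$\sqrt{\mathrm{KL}(P_0,P_1)}\le\frac{\sqrt2}y\sum_{j\ge L,\ j\text{ even}}\big[2C_0\epsilon(1+3\sqrt{n/j})\big]^j\le\sqrt2\sum_{j\ge2}(20C_0c_1)^j.$$
For small $c_1$, Lemma 4 gives $\mathfrak C(\beta)\ge cTF$. Together with (5) and (7), this completes the proof of Theorem 1. □

### C.4 A correct best action

Put
$$d=\lceil\log(MK)\rceil\le2n,\qquad\rho=c_2\sqrt{d/n},\qquad\epsilon=\frac{\rho\log^2K}{4d^2}\le\rho.$$
Apply (9) on $[-\rho,0]$. Here $u=1+2\epsilon/\rho$, so $\|\omega\|\le K$. Let $Q_0$ consist of $q\omega^+$. Let $Q_1$ consist of $q\omega^-$ and an atom of mass $q$ at $\epsilon$. Complete both at zero.

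Then $Q_0$ generates only instances in $\mathcal P_{\rm best}$. We have $\delta_j=0$ for $j\le d$ and $|\delta_j|\le\rho^j$ otherwise. Since $\sqrt M\le e^{d/2}$, Lemma 5 gives
$$\sqrt{\mathrm{KL}(P_0,P_1)}\le\sqrt2\,e^{d/2}\sum_{j>d}(4C_0c_2)^j.$$
Also $n\epsilon^2\le c_2^2(\log K)/16$. For small $c_2$, Lemma 4 gives $\mathfrak C(\mathcal P_{\rm best})\ge\epsilon T/8000$. Combining this with (7) proves Theorem 2. □
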